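# The Bit Complexity of ReLU Layers: Limits of Zonotope Compression for Arbitrary Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tropical methods compress a ReLU layer by replacing its zonotopes with zonotopes of lower order. We ask how much any other shape can gain, and answer by counting bits. We consider single-output networks with one hidden layer of any width, inputs in the unit ball of $\mathbb R^d$, and generators of total length at most $1$. For large $d$ and small $\varepsilon\ge 1/\mathrm{poly}(d)$, uniform error $\varepsilon$ costs $\Theta(d/\varepsilon^2)$ bits in the worst case, with no logarithmic factor. The lower bound holds for every representation, and a data-free algorithm attains it with an ordinary ReLU layer. In the same range, *relative* error $\varepsilon$ needs $\Omega(d^2/\varepsilon^2)$ bits. This determines the size of for-all $\ell_p$ subspace sketches, $1\le p<2$, up to logarithmic factors.

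We also price a proof of accuracy. Let $\varepsilon\le d^{-6}$, and require the error to be certified by a semidefinite relaxation that depends on the output weights only through the compressed description. Then, in the worst case, the description or the relaxation has size $\varepsilon^{-\Omega(d)}$. Clustering matches this up to the constant in the exponent.

## 1 Introduction

A trained network can be made smaller by removing neurons, removing weights, factorizing matrices, lowering precision or changing architecture. Each method comes with its own error analysis. Such analyses do not say whether a different representation could do much better.

Tropical geometry turns this into a question about convex bodies. A ReLU layer is a difference of support functions of zonotopes, and Hausdorff distance controls the error on all inputs at once. TropNNC (Fotopoulos et al., 2024) uses this to merge similar neurons without data, with an error bound computed from the weights. Its authors propose ellipsoids and general convex sets as alternatives to zonotopes. They also suggest that compression may be hard whichever shapes are used.

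We quantify this hardness for single-output networks with one hidden layer. We allow the approximating function to be arbitrary and charge only for its description.

**Contributions.** For large $d$ and small $\varepsilon$, we prove the following.

- Networks with total generator length at most $1$ can be described to uniform error $\varepsilon$ with $O(d/\varepsilon^2)$ bits. For $\varepsilon\ge1/\mathrm{poly}(d)$, no representation does better by more than a constant factor (Theorem 2). In this range, sums of ellipsoids save at most a logarithmic factor in parameters (Corollary 3).
- Relative approximation of $\|Ax\|_p^p$ for all $x$ needs $\Omega(d^2/\varepsilon^2)$ bits, for fixed $1\le p<2$ and $\varepsilon\ge1/\mathrm{poly}(d)$ (Theorem 4). The best lower bounds we know of are $\tilde\Omega(d/\varepsilon^2)$ and $\Omega(d^2)$.
- The upper bound is attained by a randomized, data-free algorithm that outputs $O(\varepsilon^{-2})$ neurons with $O(1)$ bits per weight on average (Theorem 5).
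- For $\varepsilon\le d^{-6}$, compression with a semidefinite certificate has worst-case cost $\varepsilon^{-\Theta(d)}$, in a model where the relaxation sees the output weights only through the compressed description (Proposition 7 and Theorem 8).

All proofs are in the appendix.

## 2 Related Work

Zhang et al. (2018) identified ReLU networks with tropical rational functions. Misiakos et al. (2022), Fotopoulos et al. (2024) and Vossos and Maragos (2026) compress them by clustering zonotope generators. Wang et al. (2026) obtain uniform guarantees for analytic activations in fixed dimension.

The number of *generators* needed to approximate a zonotope is a classical problem (Bourgain et al., 1989; Talagrand, 1990). Reis and Rothvoss (2026) showed that $O(d/\varepsilon^2)$ suffice for relative error $\varepsilon$. For fixed $d$, Siegel (2023) gives optimal rates, and Siegel and Xu (2024) determine the $L^2$ metric entropy of shallow networks. The constants in these two results depend on $d$, whereas that dependence is our subject.

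The closest work to our lower bounds is that of Li, Wang and Woodruff (2021) on subspace sketches. For $1\le p<2$ they prove that $\tilde\Omega(d/\varepsilon^2)$ bits are needed to estimate $\|Ax\|_p$. This is tight for one query at a time, by stable sketches (Indyk, 2006). When all queries must be answered simultaneously they also obtain $\Omega(d^2)$, while row sampling gives $\tilde O(d^2/\varepsilon^2)$ (Cohen and Peng, 2015). We borrow their use of the Fourier coefficients of $|t|^p$ on the Boolean cube. The new step is to store $\Omega(d)$ recoverable bits in each row. Our algorithm is a multilevel Monte Carlo scheme (Giles, 2008); Daniely and Granot (2019) used related randomized descriptions to bound generalization error.

Lower bounds for general semidefinite relaxations begin with Lee et al. (2015), from whose entropy argument our Lemma A.2 descends. Our test functional is a form of pseudocalibration, which Brown-Cohen and Raghavendra (2019) applied to general linear programs. Exponential semidefinite lower bounds were recently proved for matchings and constraint satisfaction problems (OpenAI, 2026; Kothari and Lin, 2026; arXiv:2612.35578). Noise smoothing of matrix factors and bounded independence both occur in that literature, and we claim no priority for either. We need a bound of the form $n^{\Omega(t)}$ from $t$-wise independence, where $t$ may be constant, and we prove it directly.

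## 3 Networks, Zonotopes and Shapes

**Networks.** Let $B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\|v\|_B=\sup_B|v|$. A network is a function
$$v(x)=\sum_{i=1}^n c_i\,\mathrm{ReLU}(a_i^Tx+b_i),$$
with *generators* $g_i=|c_i|(a_i,b_i)$. Let $\mathcal V_d$ be the class of networks of any width with $\sum_i\|g_i\|\le1$.

**Zonotopes.** Let $P$ and $Q$ be the Minkowski sums of the segments $[0,g_i]$ with $c_i>0$ and $c_i<0$, respectively. Then $v(x)=h_P(x,1)-h_Q(x,1)$, where $h$ denotes the support function. For positive networks without biases, $\|v-\tilde v\|_B$ is exactly the Hausdorff distance $H(P,\tilde P)$.

**Definition 1 (Scheme).** An *$\ell$-bit scheme* is a list of at most $2^\ell$ arbitrary functions, called shapes. It is *$\varepsilon$-accurate* for a class if every member of the class is within $\varepsilon$ of some shape in $\|\cdot\|_B$. We write $\mathrm{bits}(d,\varepsilon)$ for the least $\ell$ for which an $\varepsilon$-accurate scheme for $\mathcal V_d$ exists.

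No limit is placed on encoding or decoding time. The letter $C$ denotes large universal constants, and a subscript records dependence on a parameter.

## 4 Approximation by Arbitrary Shapes

### 4.1 Hausdorff error

**Theorem 2.** *Let $d\ge C$ and $0<\varepsilon\le1/C$. Then $\mathrm{bits}(d,\varepsilon)\le Cd/\varepsilon^2$. If $s$ is odd and $\binom{\lfloor d/2\rfloor}{s}\ge\varepsilon^{-2}$, then*
$$\mathrm{bits}(d,\varepsilon)\ge\frac{d}{Cs^3\varepsilon^2}.$$
*The lower bound already holds for support functions of origin-symmetric zonotopes in $\mathcal V_d$.*

If $\varepsilon\ge d^{-\alpha}$ for a fixed $\alpha\ge1$ and $d$ is large, we may take $s=O(\alpha)$. Hence
$$\mathrm{bits}(d,\varepsilon)=\Theta_\alpha(d/\varepsilon^2).$$
This is also the order of the Hausdorff metric entropy of zonotopes with total generator length at most $1$. Throughout the larger range $\varepsilon\ge2^{-d/10}$ we may take $s=O(\log(1/\varepsilon))$, so the two bounds agree up to logarithms.

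**Idea of the construction.** Split the input as $(y,u)$ and give neuron $i$ the pre-activation $\sum_{j\in S_i}y_j+z_i^Tu$. The sets $S_i$ are distinct and have odd size, so the first term stays away from the kink when $y$ is a sign vector. The network is then nearly linear in small $u$.

Its gradient in $u$ is a signed sum of the vectors $z_i$, and the Fourier coefficient of this gradient at $S_i$ is a multiple of $z_i$. Thus $S_i$ is an address, and $z_i$ is a payload of about $d/2$ bits. A uniform guarantee must also hold when $u$ points along the error in the gradient. This gains a factor $\sqrt d$ over a typical direction, which is enough to recover most of the payload.

**Corollary 3.** *Fix $\alpha\ge1$, let $d\ge C_\alpha$, and let $d^{-\alpha}\le\varepsilon\le1/C$.*

1. *Let $M\ge1$, and let the shapes $g_\theta$, $\theta\in[-M,M]^W$, satisfy $\|g_\theta-g_{\theta'}\|_B\le M\|\theta-\theta'\|_\infty$. If they approximate every member of $\mathcal V_d$ within $\varepsilon$, then $W\ge d/(C_\alpha\varepsilon^2\log(M/\varepsilon))$.*
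2. *For some origin-symmetric zonotope in $\mathcal V_d$, every Minkowski sum of centered ellipsoids within Hausdorff distance $\varepsilon$ has total rank at least $1/(C_\alpha\varepsilon^2\log(d/\varepsilon))$.*

Part 1 covers sparse, low-rank and deeper replacements with bounded depth and polynomially bounded weights. Part 2 should be compared with the $O(\varepsilon^{-2})$ segments that sampling provides.

### 4.2 Relative error

**Theorem 4.** *Fix $1\le p<2$. Let $d\ge C$ and $0<\varepsilon\le1/C_p$, and let $s$ be odd with $\binom{\lfloor d/2\rfloor}{s}\ge d/\varepsilon^2$. Consider matrices $A$ with $d$ columns, at most $d/\varepsilon^2$ rows and entries in $\{0,\pm1\}$. Any scheme that contains, for each such $A$, a shape $g$ with*
$$\big|g(x)-\|Ax\|_p^p\big|\le\varepsilon\|Ax\|_p^p\qquad\text{for all }x\in\mathbb R^d$$
*uses at least $d^2/(C_p\,s^{2+p}\varepsilon^2)$ bits.*

The bound is $\Omega(d^2/\varepsilon^2)$ for $\varepsilon\ge1/\mathrm{poly}(d)$, and $\tilde\Omega(d^2/\varepsilon^2)$ for $\varepsilon\ge2^{-d/10}$. It matches row sampling up to logarithmic factors. For $p=1$, it shows that no data structure improves substantially on storing the sparsified zonotope of Reis and Rothvoss.

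Both lower bounds come from packings. They therefore extend, with the loss of one bit, to randomized schemes that are accurate on all inputs simultaneously with probability $2/3$.

## 5 Compression Algorithm

Sampling $O(\varepsilon^{-2})$ neurons and rounding each to precision $\varepsilon$ costs an extra factor $\log(1/\varepsilon)$. To remove it, we store most neurons coarsely and correct the resulting bias with geometrically fewer, more precise neurons.

For $a\in\mathbb R^{d+1}$ and $j\ge0$, let $a^{(j)}$ be an unbiased rounding of $a$. Each coordinate is moved independently to one of the two neighboring multiples of $2^{-j}/\sqrt{d+1}$. Set $a^{(-1)}=0$.

**Algorithm 1: Multilevel rounding.** Let $J=\lceil\log_2(4/\varepsilon)\rceil$ and $n_j=\lceil C_02^{-j}\varepsilon^{-2}\rceil$, with $C_0$ a large constant. For each $j=0,\dots,J$, repeat the following $n_j$ times independently.

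1. With probability $\|g_i\|$, set $a=g_i/\|g_i\|$ and $\varsigma=\mathrm{sign}(c_i)$. With the remaining probability, set $a=0$ and $\varsigma=1$.
2. Draw the roundings $a^{(j)}$ and $a^{(j-1)}$ independently.
3. Add a neuron with input weights and bias $a^{(j)}$ and output weight $\varsigma/n_j$.
4. Add a neuron with input weights and bias $a^{(j-1)}$ and output weight $-\varsigma/n_j$.

**Theorem 5.** *For every $v\in\mathcal V_d$ and $0<\varepsilon\le1$, the output $\tilde v$ has $O(\varepsilon^{-2})$ neurons, is described by $O(d/\varepsilon^2)$ bits, and satisfies $\mathbb E\|v-\tilde v\|_B\le\varepsilon$.*

## 6 Certified Compression

Algorithm 1 is accurate in expectation, but it does not prove that a particular output is accurate. TropNNC does supply such a proof. We now determine what one costs.

A *relaxation of size $N$* is any map $Q$ from $B$ to the $N\times N$ positive semidefinite (psd) matrices. It *certifies* $u\ge0$ if $u(x)=\langle\Lambda,Q(x)\rangle$ on $B$ for some psd matrix $\Lambda$. This is the form taken by a dual solution of a semidefinite program. Diagonal maps give linear programs.

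**Definition 6 (Certified scheme).** Fix a hidden layer $\phi_i(x)=\mathrm{ReLU}(a_i^Tx+b_i)$, $i\in[n]$, with $\|(a_i,b_i)\|\le1$. Write $v_c=\sum_ic_i\phi_i$. A *certified $(\ell,N)$-scheme* is a list of at most $2^\ell$ pairs $(g,Q)$, where $g$ is a shape and $Q$ is a relaxation of size $N$. For every $c\ge0$ with $\|c\|_1\le1$, some pair must certify both $\varepsilon+(v_c-g)\ge0$ and $\varepsilon-(v_c-g)\ge0$.

The list may depend arbitrarily on the hidden layer, and the multipliers $\Lambda$ may depend arbitrarily on $c$. The relaxation depends on $c$ only through the $\ell$-bit description. Some such restriction is necessary, since otherwise the two desired inequalities could themselves serve as the relaxation.

**Examples.** The definition includes sum-of-squares relaxations in the inputs and activations of both networks. It also includes clustering bounds. Put $\hat x=(x,1)$, $f_u=\mathrm{ReLU}(u^T\hat x)$ and $\chi_u=1[u^T\hat x>0]$, where $u$ ranges over $0$ and the hidden weight vectors of both networks. The constraints $f_u\ge\chi_{u'}u^T\hat x$ and $\|\chi_u\hat x\|\le\sqrt2$ form a relaxation of polynomial size. For nonnegative coefficients, they certify
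$$\alpha f_u-\alpha'f_{u'}\le\sqrt2\,\|\alpha u-\alpha'u'\|,\qquad\text{and}\qquad f_{u'}\le\sum_i\alpha_if_{u_i}\ \text{ when }u'=\sum_i\alpha_iu_i .$$
The single-output error bound of TropNNC is a nonnegative combination of such inequalities.

**Proposition 7.** *For $\varepsilon\le1/2$, every hidden layer has certified schemes with*

1. *$\ell=\varepsilon^{-O(d)}$ and $N\le4n+1$, by clustering;*
2. *$\ell=O(d/\varepsilon^2)$ and $N\le(6/\varepsilon)^d+2n$, by checking a net of inputs.*

Each scheme pays an exponential price in one place. The next theorem shows that this cannot be avoided.

**Theorem 8.** *Fix $\gamma\in(0,1)$ and put $\gamma_0=\gamma/10^5$. Let $d\ge C_\gamma$, $0<\varepsilon\le d^{-6}$ and $\varepsilon^{-8/\gamma}\le n\le\varepsilon^{-\gamma_0d}$. There is a hidden layer of $n$ neurons for which every certified $(\ell,N)$-scheme satisfies*
$$\ell>n^{1-\gamma}\qquad\text{or}\qquad N\ge\varepsilon^{-\gamma_0d}.$$

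Take $\gamma=1/2$ and $n=\lfloor\varepsilon^{-\gamma_0d/2}\rfloor$. Together with Proposition 7, this shows that the optimal worst-case value of $\max\{\ell,N/n\}$ is $\varepsilon^{-\Theta(d)}$. The theorem also applies to layers of polynomial width. When $\varepsilon=d^{-6}$, these can have accurate descriptions far shorter than $n^{1-\gamma}$ bits, yet certifying such descriptions requires relaxations of size $d^{\Omega(d)}$.

**Broader Discussion.** The results separate two possible reasons for a weak compression guarantee. The first is the choice of representation. In the worst case and in the range of Theorem 2, a narrow low-precision ReLU layer is already optimal up to a constant. The second is the demand that the guarantee be checkable. Clustering bounds can need exponentially many clusters, and in the setting of Theorem 8 no small semidefinite relaxation removes that dependence. Improvements must use structure in the trained weights, weaken the uniform guarantee, accept a probabilistic one, or use certificates outside Definition 6.

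## 7 Conclusion

For single-output ReLU layers with total generator length at most $1$ and inverse-polynomial accuracy, the optimal description has $\Theta(d/\varepsilon^2)$ bits, whatever shapes are allowed. In the same range, relative approximation of zonotopes costs $\tilde\Theta(d^2/\varepsilon^2)$ bits. For $\varepsilon\le d^{-6}$, semidefinite certification in the sense of Definition 6 raises the cost to $\varepsilon^{-\Theta(d)}$.

## A Appendix

### Limitations

All lower bounds are worst-case statements about one hidden layer, and the constants are not optimized. For superpolynomially small $\varepsilon$, Theorem 2 leaves a gap of $s^3$. Theorem 8 concerns only the certificates of Definition 6. Its hard networks are random subnetworks of the given layer, so it does not cover a relaxation tailored to the chosen subnetwork outside the $\ell$-bit budget.

We use the following standard facts (Vershynin, 2018; O'Donnell, 2014): symmetrization, contraction, Dudley's entropy integral, and the inequalities of Bernstein, McDiarmid and Bonami. We also use that an $n\times D$ matrix with independent centered entries bounded by $1$ has expected operator norm at most $C(\sqrt n+\sqrt D)$.

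### A.1 Proofs of the bit lower bounds

Let $D\ge20$, $D_0=\min\{n,D\}$ and $1\le p<2$. Let $s$ be odd, and let $S_1,\dots,S_n$ be distinct $s$-subsets of $[D_0]$. For $y\in\{\pm1\}^{D_0}$, the number $m_i(y)=\sum_{j\in S_i}y_j$ is an odd integer. For $Z\in\{\pm1\}^{n\times D}$ with rows $z_i$, define
$$f_Z(y,u)=\sum_{i=1}^n|m_i(y)+z_i^Tu|^p,\qquad [\![f]\!]=\Big(\mathbb E_y\sup_{\|u\|\le\tau}f(y,u)^2\Big)^{1/2},$$
where $y$ is uniform.

**Lemma A.1.** *There are $0<\tau\le\sqrt{D_0/D}$ and a family of at least $2^{nD/8}$ matrices, each with $\|Z\|_{\rm op}\le C(\sqrt n+\sqrt D)$, such that distinct members satisfy*
$$[\![f_Z-f_{Z'}]\!]\ge\frac{\sqrt{nD_0}}{C_p\,s}.$$

*Proof.* Let $\varphi(t)=|t|^p$. For an odd integer $m$, put $r_m(t)=\varphi(m+t)-\varphi(m)-\varphi'(m)t$. For $|t|\le1/2$ we have $|r_m''(t)|\le4$. For $|t|\ge1/2$ we have $|r_m'(t)|\le4|t|^{p-1}\le8|t|$ wherever the derivative exists. Hence
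$$|r_m(t)-r_m(t')|\le8|t-t'|(|t|+|t'|).\tag{1}$$
Draw $Z$ uniformly and write $f_Z=\mathbb E_Zf_Z+L_Z+R_Z$, where
$$L_Z=u^T\sum_i\varphi'(m_i)z_i,\qquad R_Z=\sum_i\big(r_{m_i}(z_i^Tu)-\mathbb E_Z\,r_{m_i}(z_i^Tu)\big).$$

*The remainder.* Fix $y$ and let $\|u\|,\|u'\|\le\tau$. By (1), each summand of $R_Z(y,u)-R_Z(y,u')$ is centered with subexponential norm at most $C\tau\|u-u'\|$. By Bernstein's inequality, the maximum of $M\ge2$ such increments with $\|u-u'\|\le\delta$ has $L^2$ norm at most $C\tau\delta(\sqrt{n\log M}+\log M)$.

Chain from $u=0$, where $R_Z=0$, along $2^{-j}\tau$-nets of size at most $(3\cdot2^j)^D$. This gives
$$\big(\mathbb E_Z[\![R_Z]\!]^2\big)^{1/2}\le C\tau^2\sum_{j\ge1}2^{-j}\big(\sqrt{njD}+jD\big)\le C\tau^2(\sqrt{nD}+D).$$
Set $\tau=\tau_0\sqrt{D_0/D}$, so that $\tau(\sqrt{nD}+D)\le2\tau_0\sqrt{nD}$. By Markov's inequality, at least half of all matrices satisfy the stated operator norm bound and
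$$[\![R_Z]\!]\le C_1\tau_0\tau\sqrt{nD},\tag{2}$$
with $C_1\ge1$ universal. Call these matrices good.

*The linear part.* Let $\kappa_s=\mathbb E[y_1\cdots y_s\,\varphi'(y_1+\dots+y_s)]$. For $m\ne0$,
$$\varphi'(m)=\frac p{I_p}\int_0^\infty\frac{\sin(\omega m)}{\omega^p}\,d\omega,\qquad I_p=\int_0^\infty\frac{\sin\omega}{\omega^p}\,d\omega\in(0,\infty).$$
Since $s$ is odd, $\mathbb E[y_1\cdots y_s\sin(\omega\sum_jy_j)]=(-1)^{(s-1)/2}\sin^s\omega$. Pairing consecutive half-periods and keeping only the first pair,
$$\int_0^\infty\frac{\sin^s\omega}{\omega^p}\,d\omega\ge\big(\pi^{-p}-(2\pi)^{-p}\big)\int_0^\pi\sin^s\omega\,d\omega\ge\frac1{C\sqrt s}.$$
Thus $|\kappa_s|\ge\kappa:=1/(C_p\sqrt s)$, and we may assume $\kappa\le1$.

The Fourier coefficient of $\varphi'(m_{i'}(y))$ at $S_i$ equals $\kappa_s$ if $i'=i$. It vanishes otherwise, because $S_i\not\subseteq S_{i'}$. Bessel's inequality yields
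$$[\![L_Z-L_{Z'}]\!]^2=\tau^2\,\mathbb E_y\Big\|\sum_i\varphi'(m_i)(z_i-z_i')\Big\|^2\ge\tau^2\kappa^2\|Z-Z'\|_F^2.\tag{3}$$

*The packing.* A Hamming ball of radius $nD/4$ contains at most an $e^{-nD/8}$ fraction of all matrices. We can therefore greedily choose $\frac12e^{nD/8}\ge2^{nD/8}$ good matrices with pairwise $\|Z-Z'\|_F^2\ge nD$. Take $\tau_0=\kappa/(4C_1)$. By (2) and (3),
$$[\![f_Z-f_{Z'}]\!]\ge\tfrac12\tau\kappa\sqrt{nD}=\frac{\kappa^2}{8C_1}\sqrt{nD_0}.\qquad\square$$

In the next two proofs $D=\lfloor d/2\rfloor$, and unused coordinates are set to zero. Whenever $n\le D$, we apply the lemma with $s=1$ and $S_i=\{i\}$, which only improves the bounds.

*Proof (Theorem 2).* The upper bound follows from Theorem 5. For the lower bound take $p=1$, and define
$$e_i=\frac{(\mathbf 1_{S_i},\sqrt{s/D}\,z_i)}{\sqrt{2s}},\qquad v_Z(x)=\frac1{2n}\sum_i\big(\mathrm{ReLU}(e_i^Tx)+\mathrm{ReLU}(-e_i^Tx)\big).$$
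The $e_i$ are unit vectors, so $v_Z\in\mathcal V_d$, and its zonotope is origin-symmetric. For $\|u\|\le\tau$, the point $x=(y,\sqrt{D/s}\,u)/\sqrt{2D_0}$ lies in $B$, and $v_Z(x)=f_Z(y,u)/(4n\sqrt{sD_0})$. By Lemma A.1, distinct members of the family satisfy
$$\|v_Z-v_{Z'}\|_B>\frac{2}{C_2\,s^{3/2}\sqrt n},$$
with $C_2\ge1$ universal.

Take $n=\max\{1,\lfloor(C_2^2s^3\varepsilon^2)^{-1}\rfloor\}\le\binom Ds$. The separation then exceeds $2\varepsilon$; when $n=1$ this uses $s=1$ and $\varepsilon\le1/C_2$. No shape can serve two members, so at least $nD/8\ge d/(Cs^3\varepsilon^2)$ bits are needed. $\square$

*Proof (Theorem 4).* Let $n\ge D$, and let $A_Z$ have rows $(\mathbf 1_{S_i},z_i)$. Then $f_Z(y,u)=\|A_Z(y,u)\|_p^p$. For $Z$ in the family and $\|u\|\le\tau\le1$,
$$f_Z(y,u)\le2\sum_i|m_i(y)|^p+2n^{1-p/2}\|Z\|_{\rm op}^p.$$
Since $\mathbb E\,m_i^4\le3s^2$, it follows that $[\![f_Z]\!]\le Cns^{p/2}$.

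If one shape serves both $Z$ and $Z'$, then $|f_Z-f_{Z'}|\le\varepsilon(f_Z+f_{Z'})$ pointwise. By Lemma A.1, this forces $\varepsilon>\sqrt{D/n}/(C_p's^{1+p/2})$ for some $C_p'\ge1$. Choose $n=\max\{D,\lfloor D/(C_p'^2s^{2+p}\varepsilon^2)\rfloor\}$. That inequality then fails; when $n=D$ this uses $s=1$ and $\varepsilon\le1/C_p'$. So at least $nD/8$ bits are needed. $\square$

*Proof (Corollary 3).* For part 1, a grid of spacing $\varepsilon/M$ gives a $2\varepsilon$-accurate scheme with $O(W\log(M/\varepsilon))$ bits. Apply Theorem 2.

For part 2, suppose total rank $\rho\le\varepsilon^{-2}$ always suffices. The approximants have the form $\sum_k\|E_kx\|$, where the matrices $E_k$ have $\rho$ rows in total. Accuracy forces their entries into $[-2,2]$. The function is $\rho\sqrt d$-Lipschitz in these entries, and there are at most $2^\rho$ ways to group the rows. Rounding gives a $2\varepsilon$-accurate scheme with $O(\rho d\log(d/\varepsilon))$ bits. Apply Theorem 2 again. $\square$

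### A.2 Proof of Theorem 5

Put $D=d+1$ and extend all networks homogeneously to $\mathbb R^D$. It suffices to obtain error $\varepsilon/2$ on the unit ball $B^D$, since $\|(x,1)\|\le\sqrt2$ on $B$. We have $v(y)=\mathbb E[\varsigma\,\mathrm{ReLU}(a^Ty)]$ and $\|a^{(j)}-a\|\le2^{-j}$ for $j\ge0$.

*Size.* Each $a^{(j)}$ is a grid point of norm at most $2$. Comparing volumes, there are at most $(11\cdot2^j)^D$ such points. The description therefore has $\sum_jn_j\,O((j+1)D)=O(D/\varepsilon^2)$ bits, and $\sum_jn_j=O(\varepsilon^{-2})$.

*Error.* Let $\Delta_j(y)=\varsigma[\mathrm{ReLU}(y^Ta^{(j)})-\mathrm{ReLU}(y^Ta^{(j-1)})]$. The means telescope, so $\sum_{j\le J}\mathbb E\Delta_j$ is within $2^{-J}\le\varepsilon/4$ of $v$. We claim that $n$ independent copies satisfy
$$\mathbb E\sup_{y\in B^D}\Big|\frac1n\sum_{l=1}^n\Delta_{j,l}(y)-\mathbb E\Delta_j(y)\Big|\le\frac{C2^{-j}\sqrt{j+1}}{\sqrt n}.\tag{4}$$
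Summing (4) over $j$ with $n=n_j$ gives at most $C\varepsilon/\sqrt{C_0}\le\varepsilon/4$, which proves the theorem.

For $j=0$, (4) follows from symmetrization and contraction. Let $j\ge1$, and let $U,U'$ be the $n\times D$ matrices of sampled roundings at levels $j$ and $j-1$. By symmetrization, it suffices to bound the Rademacher average of
$$T=\{\mathrm{ReLU}(Uy)-\mathrm{ReLU}(U'y):y\in B^D\}\subset\mathbb R^n$$
by $C2^{-j}\sqrt{(j+1)n}$.

The set $T$ contains $0$ and has radius at most $\Gamma=\|U-U'\|_{\rm op}$. Given the sampled vectors $a$, the entries of $U-U'$ are independent, centered and bounded by $3\cdot2^{-j}/\sqrt D$. With $r=\min\{2n,D\}$, this gives
$$\mathbb E\Gamma\le C2^{-j}(1+\sqrt{n/D})\le C2^{-j}\sqrt{n/r}.$$

Stack $U$ and $U'$ into a matrix $W$. It has rank at most $r$ and $\|W\|_F^2\le8n$. The set $T$ is a $\sqrt2$-Lipschitz image of the ellipsoid $WB^D$. If $\lambda_1,\dots,\lambda_r$ are its semi-axes, a volume comparison gives a $t$-net of this ellipsoid of size at most $\prod_i(2+8\lambda_i^2/t^2)^{1/2}$. By the AM–GM inequality, $T$ has a $t$-net of size at most $(2+128n/(rt^2))^{r/2}$.

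Dudley's integral is concave in its upper limit, so Jensen's inequality lets us replace $\Gamma$ by $\mathbb E\Gamma$. Substituting $t=\theta\sqrt{n/r}$, we obtain the bound
$$C\sqrt n\int_0^{C2^{-j}}\sqrt{\log(2+128/\theta^2)}\,d\theta\le C2^{-j}\sqrt{(j+1)n}.\qquad\square$$

### A.3 Proof of Proposition 7

For part 1, assign each neuron to its nearest point in an $\varepsilon/4$-net of the unit ball of $\mathbb R^{d+1}$. The net has $K\le(12/\varepsilon)^{d+1}$ points. Let $\psi_k$ be the neuron at the $k$-th point, and let $k(i)$ be the cluster of neuron $i$.

Sum the output weights in each cluster and round down to a multiple of $\varepsilon/(4K)$. This defines $g$ with $\varepsilon^{-O(d)}$ bits, and the rounding errors $\eta_k\ge0$ sum to at most $\varepsilon/4$. Then
$$\varepsilon\pm(v_c-g)=\sum_ic_i\big[\tfrac\varepsilon2\pm(\phi_i-\psi_{k(i)})\big]+\sum_k\eta_k[2\pm\psi_k]+\text{a nonnegative constant}.$$
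The brackets are nonnegative and do not depend on $c$, and at most $n$ clusters are nonempty.

For part 2, let $\pi$ map $B$ to the nearest point of an $\varepsilon/2$-net of size at most $(6/\varepsilon)^d$. Take $g$ from Theorem 5 at accuracy $\varepsilon/2$, and use the shape $g\circ\pi$. Then
$$\varepsilon\pm(v_c-g\circ\pi)=\big[\varepsilon-\tfrac\varepsilon2\|c\|_1\pm(v_c-g)\circ\pi\big]+\sum_ic_i\big[\tfrac\varepsilon2\pm(\phi_i-\phi_i\circ\pi)\big].$$
The first bracket is a nonnegative combination of the indicators of the cells of $\pi$. $\square$

### A.4 Proof of Theorem 8

We first show that a small psd factorization cannot have small average slack on a random subnetwork. We then construct a layer for which a short certified description would produce such a factorization.

**Notation.** Let $\xi\in\{0,1\}^n$ have independent coordinates with mean $\lambda\le1/2$. Put $\psi_i=(\xi_i-\lambda)/\sqrt{\lambda(1-\lambda)}$, and expand matrix-valued functions as $F=\sum_S\hat F(S)\prod_{i\in S}\psi_i$. Write $\|F\|^2=\mathbb E\|F(\xi)\|_F^2$, and let $F^{\le k}$ and $F^{>k}$ be the parts of degree at most and greater than $k$. We use the same notation on the uniform cube $\{\pm1\}^n$, with monomials $z^S$.

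The noise operator $T_\tau$ resamples each coordinate with probability $1-e^{-\tau}$, and multiplies $\hat F(S)$ by $e^{-\tau|S|}$. Its Dirichlet form is
$$\mathcal E(F,G)=\sum_S|S|\langle\hat F(S),\hat G(S)\rangle=\tfrac12\sum_i\mathbb E\langle F(\xi)-F(\xi^i),G(\xi)-G(\xi^i)\rangle,$$
where $\xi^i$ is $\xi$ with coordinate $i$ resampled. All matrices below are $N\times N$.

**Lemma A.2.** *Let $0\preceq A(\xi)\preceq I$, let $L\ge\max\{1,\ln N\}$ be an integer, and put $k=9L^3$. Then $T_1A=\sum_\omega\pi_\omega V_\omega^2+R$, where $\pi_\omega\ge0$, $0\preceq V_\omega\preceq I$, $R\succeq0$, and*
$$\sum_\omega\pi_\omega\le2L,\qquad\sum_\omega\pi_\omega\|V_\omega^{>k}\|\le2L\sqrt Ne^{-L},\qquad\mathbb E\operatorname{tr}R\le e^{-L}.$$

*Proof.* We repeatedly extract a square that carries most of the trace. Suppose $m=\mathbb E\operatorname{tr}A>e^{-L}$. On the range of $\mathbb EA$, the matrix $A_\tau=T_\tau A$ is positive definite for $\tau>0$.

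The function $H(\tau)=\mathbb E\operatorname{tr}(A_\tau\ln A_\tau)$ satisfies $H(0)\le0$. By Jensen's inequality, $H(\tau)\ge m\ln(m/N)\ge-2Lm$. So for some $\tau\in(0,1/(3L))$,
$$\mathcal E(A_\tau,\ln A_\tau)=-H'(\tau)\le6L^2m.$$
For positive definite $X,Y$ we have $\langle X-Y,\ln X-\ln Y\rangle\ge4\|\sqrt X-\sqrt Y\|_F^2$. To see this, expand both sides in the two eigenbases and use $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$. Hence $U=\sqrt{A_\tau}$ satisfies $\mathcal E(U,U)\le\frac32L^2m$.

Set $\sigma=1/(9L^2)$ and $V=T_\sigma U$. Then $0\preceq V\preceq I$, and
$$\|V\|^2\ge m-2\sigma\mathcal E(U,U)\ge\tfrac23m,\qquad\|V^{>k}\|\le e^{-\sigma k}\|U\|\le\sqrt Ne^{-L}.$$
A matrix variance is psd, so $V^2\preceq T_\sigma(U^2)$. Thus $A'=T_{\tau+\sigma}A-V^2$ satisfies $0\preceq A'\preceq I$ and $\mathbb E\operatorname{tr}A'\le m/3$.

Repeat with $A'$. After at most $2L$ rounds the mean trace is at most $e^{-L}$, and the total noise time is at most $8/9$. Applying the remaining noise gives $T_1A=\sum_jT_{\tau_j}(V_j^2)+R$, with at most $2L$ terms.

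Finally, $T_\tau(V^2)=\mathbb E_\omega V_\omega^2$, where $\omega$ records the resampled coordinates and their values, and $V_\omega$ is the corresponding restriction. Restriction does not raise degree, so $\mathbb E_\omega\|V_\omega^{>k}\|^2\le\|V^{>k}\|^2$. $\square$

**Tilting.** Put $\eta=1/(2k)$ and $\theta=\eta\sqrt{\lambda/(1-\lambda)}$. For $z\in\{\pm1\}^n$, let $\mathcal PF(z)$ be the mean of $F$ when the $\xi_i$ are independent with means $\lambda(1+\eta z_i)$. Then $\mathcal PF=\sum_S\theta^{|S|}\hat F(S)z^S$. Since $|\theta\psi_i|\le1$, each coefficient has norm at most $\mathbb E\|F\|_F$. For $n\ge2$ there are at most $n^{2t}$ sets of size at most $t$, so
$$\|(\mathcal PF)^{\le t}\|\le n^t\,\mathbb E\|F\|_F.\tag{5}$$

The next lemma reduces the degree from $k$ to $3t$. It uses generalized influences in the sense of Keevash et al. (2024).

**Lemma A.3.** *Let $0\preceq V\preceq I$ and $t\ge1$, and suppose $\zeta=\sqrt{72\lambda k}\le1/2$. There is a matrix polynomial $G$ of degree at most $3t$, psd on all of $\{\pm1\}^n$, with*
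$$\|(\mathcal P(V^2))^{\le t}-G\|\le2N\zeta^t+2\sqrt N\,n^t\|V^{>k}\|.$$

*Proof.* Let $U=V^{\le k}$. Since $\mathbb E\|V^2-U^2\|_F\le2\sqrt N\|V^{>k}\|$, inequality (5) accounts for the second term. It remains to treat $U^2$.

Under the tilted measure, $\psi_i$ has mean $\theta z_i$ and variance $(1-\theta^2)(1+\beta z_i)$, where $\beta=\eta(1-2\lambda)/(1-\lambda-\lambda\eta^2)\in[0,\eta]$. Expanding $U$ in the centered variables $\psi_i-\theta z_i$ gives
$$\mathcal P(U^2)=\sum_{|S|\le k}\prod_{i\in S}(1+\beta z_i)\,W_S^2,\qquad W_S=(1-\theta^2)^{|S|/2}\sum_{T\cap S=\emptyset}\theta^{|T|}z^T\hat U(S\cup T).$$
Let $W_{S,a}$ be the homogeneous part of degree $a$. Then $\mathcal P(U^2)=\sum_{j,a,b}M_{jab}$, where
$$M_{jab}=\beta^j\sum_{|R|=j}z^RG_R,\qquad G_R=\sum_{S\supseteq R}W_{S,a}W_{S,b}.$$

Put $I_R=\sum_{S\supseteq R}\|\hat U(S)\|_F^2$. The same sum for $V$ equals $(\lambda(1-\lambda))^{j}$ times the mean squared norm of an alternating sum of $2^j$ values of $V$. Also $U$ has degree at most $k$. Therefore
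$$I_R\le(4\lambda)^jN,\qquad\sum_{|R|=j}I_R\le k^jN,\qquad\sum_{S\supseteq R}\|W_{S,a}\|^2\le(\theta^2k)^aI_R.$$
Bonami's inequality bounds the $L^4$ norm of $\|W_{S,a}\|_F$ by $3^{a/2}\|W_{S,a}\|$. Applying Cauchy–Schwarz twice, $\|G_R\|\le(3\theta^2k)^{(a+b)/2}I_R$.

Let $w=j+a+b$. The polynomial $G_R$ has degree at most $a+b$ and involves no variable in $R$. Each monomial of $M_{jab}$ therefore arises from at most $2^w$ sets $R$. Using $\beta\le1$ and $\theta^2\le\lambda$,
$$\|M_{jab}\|^2\le2^w(3\theta^2k)^{a+b}\sum_{|R|=j}I_R^2\le N^2(8\lambda k)^w.$$
At most $3^w$ triples have sum $w$. Hence the terms with $j+a+b>t$ have total norm at most $\sum_{w>t}N\zeta^w\le N\zeta^t$.

Define
$$G=\sum_{j,a,b\le t}M_{jab}=\sum_{|S|\le k}\Big(\sum_{R\subseteq S,\ |R|\le t}\beta^{|R|}z^R\Big)\big(W_S^{\le t}\big)^2.$$
Each scalar factor is at least $2-e^{\beta k}>0$, so $G\succeq0$. Both $G$ and $(\mathcal P(U^2))^{\le t}$ lie within $N\zeta^t$ of $\sum_{j+a+b\le t}M_{jab}$. $\square$

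**Lemma A.4.** *Let $r\ge1$ be an integer, and put $t=20r$, $L=\lceil2t\ln n\rceil$ and $k=9L^3$. Suppose $1/n\le\lambda\le(72k)^{-2}$. Let $x$ range over a finite probability space carrying $6t$-wise independent uniform signs $y_1,\dots,y_n$. Suppose that*
$$F(\xi,x)=h(\xi)+g(x)-\sum_i\xi_i\phi_i(x)=\langle A(\xi),Q(x)\rangle$$
*with psd factors of size $N$, and that $n$, $N$ and $\max F$ are all at most $\lambda^{-r}$. Then, for independent $\xi$ and $x$,*
$$\mathbb EF\ge\frac{\lambda}{2ek}\sum_i\mathbb E[y_i\phi_i]-\frac1n.$$

*Proof.* We first rescale the factors, in the spirit of Briët et al. (2015). Restrict to the span of the ranges of the $Q(x)$. Choose a probability vector $\mu$ maximizing $\det\sum_x\mu_xQ(x)$, and change basis so that this sum is $I$. First-order optimality gives $\operatorname{tr}Q(x)\le N$. Moreover, $\operatorname{tr}A(\xi)=\sum_x\mu_xF(\xi,x)\le\lambda^{-r}$.

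Since $N\le n^r\le e^L$, Lemma A.2 applies to $\lambda^rA$. Apply Lemma A.3 to each square and (5) to the remainder. Put $\Phi=(\mathcal PT_1A)^{\le t}$. We obtain a psd polynomial $G$ of degree at most $3t$ with
$$\|\lambda^r\Phi-G\|\le4LN\zeta^t+5LNn^te^{-L}\le9LN\lambda^{5r}\le\lambda^{3r}.$$
Here we used $\zeta^2\le\sqrt\lambda$, $n^te^{-L}\le\lambda^{20r}$ and $9L\le1/\lambda$.

By $6t$-wise independence, a polynomial of degree at most $3t$ has the same $L^2$ norm at $z=y$ as on the uniform cube. Since $\langle G(y),Q(x)\rangle\ge0$ and $\|Q(x)\|_F\le N$,
$$\mathbb E_x\langle\Phi(y),Q(x)\rangle\ge-N\lambda^{2r}\ge-\lambda^r\ge-1/n.$$
On the other hand, linearity gives
$$\langle\Phi(z),Q(x)\rangle=(\mathcal PT_1h)^{\le t}(z)+g(x)-\lambda\sum_i(1+\eta z_i/e)\,\phi_i(x).$$
Set $z=y$ and average over $x$. The first term averages to $\mathbb Eh$, so the result is $\mathbb EF-\frac{\lambda\eta}{e}\sum_i\mathbb E[y_i\phi_i]$. $\square$

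*Proof (Theorem 8).* Throughout, $d$ is large in terms of $\gamma$.

*Parameters.* Choose a prime $q\in[\varepsilon^{-1/30},2\varepsilon^{-1/30}]$, and set
$$r=\Big\lfloor\frac{d\ln q}{240\ln n}\Big\rfloor,\qquad\lambda=n^{-\gamma/4}.$$
Let $t,L,k$ be as in Lemma A.4. The upper bound on $n$ gives $r\ge8/\gamma$. Hence
$$\lambda^{-r}\ge\max\{n^2,\ \varepsilon^{-\gamma d/57600}\}.\tag{6}$$
Also $L\le d\ln(1/\varepsilon)$, so $k\le9d^3\ln^3(1/\varepsilon)\le9\varepsilon^{-1/2}\ln^3(1/\varepsilon)$. The lower bound on $n$ now gives $1/n\le\lambda\le\varepsilon^2\le(72k)^{-2}$.

*The layer.* Put $\nu=\lfloor d/(6t)\rfloor$. Since $d/(6t)\ge2\ln n/\ln q\ge2$, we have $q^\nu\ge n$. Take the Vandermonde vectors $(1,\omega,\dots,\omega^{6t-1})$ for $n$ distinct $\omega\in\mathbb F_{q^\nu}$. Write them in coordinates over $\mathbb F_q$ and pad with zeros. This gives $\alpha_1,\dots,\alpha_n\in\{0,\dots,q-1\}^d$, any $6t$ of which are linearly independent modulo $q$.

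Let $u$ be uniform in $\{0,\dots,q-1\}^d$, and put $x=u/(q\sqrt d)\in B$. The integers $w_i=\alpha_i^Tu$ lie in $\{0,\dots,\Gamma-1\}$, where $\Gamma=dq^2$. Modulo $q$ they are uniform and $6t$-wise independent.

The function $\chi(w)=\cos(2\pi w/q)$ satisfies $\mathbb E\chi(w_i)=0$ and $\mathbb E\chi(w_i)^2=1/2$. On $\{0,\dots,\Gamma-1\}$ it is a combination of the $\Gamma$ functions $\mathrm{ReLU}(w-j)$, $-1\le j\le\Gamma-2$. The coefficients are second differences of $\chi$, extended by zero to negative integers, so they are at most $4$ in absolute value. Consequently, for each $i$ some $j_i$ satisfies
$$\big|\mathbb E[\chi(w_i)\,\mathrm{ReLU}(w_i-j_i)]\big|\ge\frac1{8\Gamma}.$$
Define the neurons by $a_i=\alpha_i/(2q\sqrt d)$ and $b_i=-j_i/(2\Gamma)$. Then $\|(a_i,b_i)\|\le1$ and $0\le\phi_i\le1$ on $B$. At our random point, $\phi_i(x)=\mathrm{ReLU}(w_i-j_i)/(2\Gamma)$.

Given $u$, draw independent signs $y_i$ with means $\pm\chi(w_i)$, choosing each sign to make the correlation above positive. The $y_i$ are $6t$-wise independent and uniform, and
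$$\mathbb E[y_i\phi_i]\ge\frac1{16\Gamma^2}.\tag{7}$$

*The contradiction.* Suppose a certified scheme has $\ell\le n^{1-\gamma}$ and $N<\varepsilon^{-\gamma_0d}$. With probability at least $1/2$ we have $\|\xi\|_1\le2\lambda n$, and then $c(\xi)=\xi/(2\lambda n)$ is an admissible weight vector. So a single pair $(g,Q)$ serves a set $\mathcal C$ of such $\xi$ with probability at least $2^{-\ell-1}$.

Let $\xi'$ be a point of $\mathcal C$ nearest to $\xi$ in Hamming distance, and let $\Delta(\xi)$ be that distance. McDiarmid's inequality gives $2^{-\ell-1}\le\exp(-2(\mathbb E\Delta)^2/n)$. Hence $\mathbb E\Delta\le n^{1-\gamma/2}$. Consider
$$\begin{aligned}F(\xi,x)&=\Delta(\xi)+2\lambda n(\varepsilon+g(x))-\sum_i\xi_i\phi_i(x)\\&=2\lambda n\big(\varepsilon+g(x)-v_{c(\xi')}(x)\big)+\sum_{i:\,\xi_i\ne\xi_i'}\big(1-(\xi_i-\xi_i')\phi_i(x)\big).\end{aligned}$$
The second line is a psd factorization through $Q$ and the $2n$ nonnegative functions $1\pm\phi_i$. It also shows that $0\le F\le4\lambda n\varepsilon+2\Delta\le3n$.

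By (6), both $N+2n$ and $3n$ are at most $\lambda^{-r}$, so Lemma A.4 applies. Insert (7) and divide by $\lambda n$ to get
$$\frac1{32ek\Gamma^2}\le4\varepsilon+2n^{-\gamma/4}+\frac1{\lambda n^2}\le5\varepsilon.$$
But $d\le\varepsilon^{-1/6}$ and $q\le2\varepsilon^{-1/30}$ give
$$k\Gamma^2\le9d^5q^4\ln^3(1/\varepsilon)\le144\,\varepsilon^{-29/30}\ln^3(1/\varepsilon).$$
These two inequalities are incompatible for small $\varepsilon$, and hence for large $d$. $\square$
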